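# When Is a Later Exit Better? Sharp Comparison of Uncertain Time Horizons in Multi-Period Portfolio Selection with Serially Correlated Returns

Claude

*Autonomous unpublished manuscript*

We compare uncertain exit times for a multi-period investor when returns may have any serial dependence. Exit is independent of the market, and wealth is measured in units of the riskless asset. Firstly, we rewrite the mean-variance problem as a fixed-horizon problem in which the exit law enters only through the increments of the exit odds. Then we find the exact worst-case ratio, over all markets, between the efficient frontiers of two exit laws. A new exit law is at least as good in every market if and only if none of these increments rises, and a stochastically later exit can be worse by an arbitrarily large factor. Finally, we prove that the same constant bounds the ratio of expected utility gains for every utility with unbounded marginal utility whose risk tolerance has slope in $[-1,1]$. Neither end of this interval can be extended. The results also give the largest possible value of private information about one's own exit.

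## 1. Introduction

The mean-variance model of Markowitz [1] describes an investor's opportunities by an efficient frontier. Li and Ng [2] computed this frontier over several periods when returns are independent and the horizon is known. Both assumptions have since been relaxed.

Hakansson [3] examined when myopic policies remain optimal under serial correlation. Xu and Li [4] solved the mean-variance problem with serially correlated returns, and Černý and Kallsen [5] described quadratic hedging in general semimartingale markets.

Uncertain horizons were studied by Yaari [6], Hakansson [7], and Merton [8]. Guo and Hu [9] and Martellini and Urošević [10] brought them into mean-variance analysis. Bouchard and Pham [11], Blanchet-Scalliet et al. [12], and Kharroubi et al. [13] treated random horizons in continuous time.

Zhang and Li [14] combined the two features and expressed the frontier through a backward recursion. In a numerical example they found that a later exit gives a better frontier. For independent returns and discounted wealth, this conclusion always holds. Under serial dependence it need not, because an investor can be forced out after a loss and before the recovery, as in Shleifer and Vishny [15]. Which changes of the exit law, then, are safe whatever the serial dependence?

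To our knowledge, this question has not been answered. Gollier and Zeckhauser [16] compare risk taking at deterministic horizons. Quah and Strulovici [17] compare values and decisions under ordered discount rates, which corresponds to the hazard rate order of exit times. That order turns out to be stronger than necessary here.

Let $p$ and $q$ be laws on $\{1,\dots,T\}$, with $p_T,q_T>0$, of exit times independent of the market. Let $\Delta_t(p)$ be the increment at date $t$ of the exit odds $\Pr(\tau\le t)/\Pr(\tau>t)$, and put

$$C(p,q)=\max\Big\{1,\ \max_{t<T}\frac{\Delta_t(q)}{\Delta_t(p)}\Big\},\qquad \frac00:=0. \tag{1.1}$$

For discounted wealth we prove the following.

1. Replacing $p$ by $q$ multiplies the variance needed for a given mean by at most $C(p,q)$, in every market. The constant is the best possible for every pair $p,q$ (Theorem 4.2).
2. The same replacement divides the expected utility gain from trading by at most $C(p,q)$, for every nondecreasing concave utility $U$ such that $U'$ is unbounded and both $U'$ and $1/U'$ are convex (Theorem 5.4). This class includes exponential utility and power utility with relative risk aversion at least one. So a change of exit law that never harms a mean-variance investor never harms any of these investors.
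3. For power utilities whose risk tolerance has slope outside $[-1,1]$, no bound in terms of $C(p,q)$ exists (Theorem 5.6).

The first two results extend, with an exact constant, to the case where the first investor receives private signals about her exit. The second is proved by an explicit trading rule that works on each market path.

Three ingredients have earlier sources. The equality case of Lemma 3.1 is a form of the variance identity of Efron and Johnstone [18]. Convexity of $1/U'$ is a known condition under which access to a risky asset lowers the marginal value of wealth (see Gollier and Kimball [19]), and Lemma 5.1 is a pathwise form of that fact. Odds increments are used as a measure of ageing by Lando et al. [20].

Section 2 sets up the model, and Section 3 derives the fixed-horizon problem. Section 4 compares efficient frontiers. Section 5 treats expected utility. Section 6 revisits the exit laws of [14], and Section 7 concludes.

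## 2. Modeling

Fix $T\ge2$. A *market* is a filtered probability space $(\Omega,(\mathcal F_t)_{t=0}^T,P)$, with $\mathcal F_0$ trivial, carrying adapted vectors $R_1,\dots,R_T$ of excess returns. The number of assets and the joint law of the returns are arbitrary. If the amounts $u_t$ are held from date $t-1$ to date $t$, wealth satisfies

$$x_t=r_tx_{t-1}+u_t'R_t, \tag{2.1}$$

where $r_t>0$ is the deterministic gross riskless return. **Unless stated otherwise, $r_t=1$.** This amounts to measuring wealth in units of the riskless asset.

An *exit rule* $\mathcal E$ is a finite probability space with a filtration $(\mathcal H_t)$ and a stopping time $\tau\in\{1,\dots,T\}$. It is independent of the market, so we work on the product space. The filtration represents what the investor knows about her exit. A strategy is a sequence $u$ with $u_t$ measurable for $\mathcal F_{t-1}\otimes\mathcal H_{t-1}$. We write $E^\circ$ and $\mathrm{Var}^\circ$ for moments over the exit space, with the market path held fixed. Put

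$$p_t=\Pr(\tau=t),\qquad \bar p_t=\Pr(\tau\ge t),\qquad h_t=\Pr(\tau=t\mid\mathcal H_{t-1}),$$

$$\nu_t=E^\circ\Big[\frac{1-h_t}{h_t};\ \tau\ge t\Big]\in[0,\infty],\qquad 1\le t<T. \tag{2.2}$$

The rule is *plain* if $p_T>0$ and the investor only observes the exit when it occurs. This is the setting of [14]. We identify a plain rule with its law $p$ and take the support of $p$ as its sample space. Positions held before exit then depend on the market alone, and $\nu_t=1/\Delta_t(p)$, where

$$\Delta_t(p)=\frac1{\bar p_{t+1}}-\frac1{\bar p_t}=\frac{p_t}{\bar p_t\bar p_{t+1}}. \tag{2.3}$$

Throughout, $q$ denotes a plain rule. With $0\cdot\infty=0$, we extend (1.1) by

$$C(\mathcal E,q)=\max\Big\{1,\ \max_{t<T}\nu_t\,\Delta_t(q)\Big\}. \tag{2.4}$$

For the mean-variance problem, a strategy is admissible if each $1_{\{\tau\ge t\}}u_t'R_t$ is square integrable. Define

$$F(\mathcal E)=\inf\{\mathrm{Var}(x_\tau):E x_\tau=x_0+1\}\in[0,\infty]. \tag{2.5}$$

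By scaling, the efficient frontier is $\mathrm{Var}(x_\tau)=F(\mathcal E)(Ex_\tau-x_0)^2$. Thus $1/F$ is the best squared Sharpe ratio. Optimizing over the scale of a strategy also gives

$$\inf_u E(1+x_0-x_\tau)^2=\frac{F}{1+F}. \tag{2.6}$$

For a utility $U$ on $(b,\infty)$, with $-\infty\le b<x_0$, a strategy is admissible if $x_t>b$ on $\{\tau\ge t\}$ for all $t$ and $E^\circ U(x_\tau)$ has an integrable negative part. The *gain from trading* is

$$G_U(\mathcal E)=\sup_u E\big[E^\circ U(x_\tau)\big]-U(x_0). \tag{2.7}$$

We will test our bounds on the following utilities, always with $x_0=1$:

$$U_\gamma(x)=\begin{cases}x^{1-\gamma}\ \text{ on }(0,\infty),&0<\gamma<1,\\ -(2-x)_+^{1-\gamma}\ \text{ on }\mathbb R,&-1\le\gamma<0.\end{cases} \tag{2.8}$$

Where $U_\gamma'>0$, the risk tolerance $-U_\gamma'/U_\gamma''$ has slope $1/\gamma$.

## 3. An Auxiliary Problem with a Fixed Horizon

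This section separates market risk from exit risk. For an exit rule $\mathcal E$, let $N=\{t<T:0<\nu_t<\infty\}$. If $t\in N$, then $h_t>0$ on $\{\tau\ge t\}$, and we set

$$e_t=1_{\{\tau>t\}}-\frac{1-h_t}{h_t}1_{\{\tau=t\}}. \tag{3.1}$$

**Lemma 3.1.** *The variables $1$ and $e_t$, $t\in N$, are orthogonal, and $E^\circ e_t^2=\nu_t$. For a plain rule they form a basis. Let $g_s$ be $\mathcal H_{s-1}$-measurable, and put $X=\sum_{s\le\tau}g_s$ and $m_s=E^\circ[g_s;\tau\ge s]$. Then*

$$E^\circ[Xe_t]=\sum_{s>t}m_s,\qquad \mathrm{Var}^\circ(X)\ge\sum_{t\in N}\frac1{\nu_t}\Big(\sum_{s>t}m_s\Big)^2, \tag{3.2}$$

*with equality for a plain rule.*

*Proof.* The variable $e_t$ is $\mathcal H_t$-measurable and $E^\circ[e_t\mid\mathcal H_{t-1}]=0$, which gives orthogonality. Its conditional second moment on $\{\tau\ge t\}$ is $(1-h_t)+(1-h_t)^2/h_t=(1-h_t)/h_t$. For a plain rule the sample space is $N\cup\{T\}$, so the system is a basis.

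If $s\le t$, then $g_s1_{\{\tau\ge s\}}$ is $\mathcal H_{t-1}$-measurable and hence orthogonal to $e_t$. If $s>t$, then $e_t=1$ on $\{\tau\ge s\}$. This proves the first formula in (3.2). The second is Bessel's inequality, or Parseval's identity in the plain case. □

**Theorem 3.2.** *Given an admissible mean-variance strategy $u$ under $\mathcal E$, put $v_t=E^\circ[u_t;\tau\ge t]$ and $W_t=\sum_{s>t}v_s'R_s$. Then*

$$Ex_\tau=x_0+EW_0,\qquad \mathrm{Var}(x_\tau)\ge\mathrm{Var}(W_0)+\sum_{t\in N}\frac{EW_t^2}{\nu_t}, \tag{3.3}$$

*with equality for a plain rule. In particular,*

$$F(q)=\inf\Big\{\mathrm{Var}(W_0)+\sum_{t=1}^{T-1}\Delta_t(q)\,EW_t^2:\ EW_0=1\Big\}, \tag{3.4}$$

*where $v$ ranges over the $(\mathcal F_t)$-predictable strategies with square integrable gains.*

*Proof.* We have $E^\circ x_\tau=x_0+W_0$ and $\mathrm{Var}(x_\tau)=\mathrm{Var}(E^\circ x_\tau)+E\,\mathrm{Var}^\circ(x_\tau)$. Apply Lemma 3.1 on each market path with $g_s=u_s'R_s$. Under the plain rule $q$ we have $v_t=\bar q_tu_t$, which is a bijection between strategies. □

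Exit risk therefore acts as a charge on the gains still outstanding at each date. The rate of the charge is the odds increment.

## 4. Comparison of Efficient Frontiers

We first solve a family of markets that will show our bounds to be exact. For $1\le t<T$ and $\pi,\delta\in(0,1)$, let $M(t,\pi,\delta)$ have one risky asset, its natural filtration, and the following returns.

- In period $t$, an event $B$ of probability $\pi$ is drawn independently of the past, and $R_t=\pi-1_B$.
- On $B$, the return $R_{t+1}$ is $1$ with probability $1-\delta$ and $-\delta$ with probability $\delta$.
- In every other case, the return is $\pm1$ with equal conditional probabilities.

This is an arbitrage-free binomial market. Its only risk premium follows the fall $B$.

**Lemma 4.1.** *For each utility in (2.8) there is a constant $K=K(\gamma,\delta)>0$ such that, in $M(t,\pi,\delta)$, every exit rule satisfies*

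$$\lim_{\pi\to0}\frac{G_{U_\gamma}(\mathcal E)}{|\gamma|\pi}=L_\gamma(\mathcal E):=E^\circ\Big[\big(h_t+K(1-h_t)\big)^{1/\gamma}-1;\ \tau\ge t\Big]. \tag{4.1}$$

*Also $1/(\pi F(\mathcal E))\to L_{-1}(\mathcal E)$ as $\pi\to0$. As $\delta\to0$, we have $K\to\infty$ if $\gamma>0$ and $K\to0$ if $\gamma<0$.*

*Proof.* Put $Y=x$ if $\gamma>0$ and $Y=2-x$ if $\gamma<0$. Then $Y_0=1$, and we respectively maximize or minimize $E(Y_\tau)_+^{1-\gamma}$.

Consider one period whose two outcomes have probabilities $P_i$, risk-neutral probabilities $Q_i$, and continuation values $J_i(Y_i)_+^{1-\gamma}$ with $J_i>0$. The attainable pairs are those with $\sum_iQ_iY_i=Y$. For $Y>0$, the first-order condition is sufficient and makes $Y_i$ proportional to $(P_iJ_i/Q_i)^{1/\gamma}$. The value is then $Y_+^{1-\gamma}$ times

$$\Big[\sum_iQ_i\,(P_iJ_i/Q_i)^{1/\gamma}\Big]^\gamma. \tag{4.2}$$

This remains true for $\gamma<0$ and $Y\le0$, where the value is zero.

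Let $K$ be (4.2) for $J_i=1$, $P=(1-\delta,\delta)$, and $Q=(\delta,1)/(1+\delta)$. As $\delta\to0$ the sum diverges, through its first term if $\gamma>0$ and through its second if $\gamma<0$. This gives the limits of $K$.

A period with $P=Q$ and equal coefficients $J_i$ leaves the coefficient unchanged. Hence the coefficient at date $t$ is $K$ for an investor who stays in the market on $B$, and $1$ otherwise. Given $\mathcal H_{t-1}$ and $\tau\ge t$, its average is $h_t+K(1-h_t)$ on $B$ and $1$ off $B$. Applying (4.2) to period $t$, and averaging over the earlier dates, gives the optimal value

$$J=1-\bar p_t+E^\circ\Big[\Big(1-\pi+\pi\big(h_t+K(1-h_t)\big)^{1/\gamma}\Big)^\gamma;\ \tau\ge t\Big]. \tag{4.3}$$

Thus $J=1+\gamma\pi L_\gamma(\mathcal E)+O(\pi^2)$, which is (4.1). When $\gamma=-1$, the same computation applies to the loss $Y^2$, for $Y$ of either sign. So $1/F=(1-J)/J$ by (2.6), and the remaining limit follows. □

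**Theorem 4.2.** *Let $\mathcal E$ be any exit rule and $q$ a plain rule.*

*(i) If $C(\mathcal E,q)<\infty$, then in every market*

$$F(q)\le C(\mathcal E,q)\,F(\mathcal E). \tag{4.4}$$

*More precisely, for any admissible $u$ under $\mathcal E$, the strategy $w_t=E^\circ[u_t;\tau\ge t]/\bar q_t$ has under $q$ the same mean and at most $C(\mathcal E,q)$ times the variance.*

*(ii) For every $c<C(\mathcal E,q)$, there is an arbitrage-free binomial market with one risky asset in which*

$$F(q)>c\,F(\mathcal E),\qquad G_{U_{-1}}(\mathcal E)>c\,G_{U_{-1}}(q).$$

*Proof.* (i) The strategies $u$ and $w$ produce the same $v$ and $W$ in Theorem 3.2, so it is enough to compare the terms of (3.3). If $t\in N$, then $\Delta_t(q)\le C(\mathcal E,q)/\nu_t$. If $\nu_t=\infty$, then $\Delta_t(q)=0$. If $\nu_t=0$, then $\Pr(\tau>t)=0$ and $W_t=0$. Since $C(\mathcal E,q)\ge1$, the claim follows.

(ii) Suppose $\nu_t\Delta_t(q)>0$ and use $M(t,\pi,\delta)$ with small $\delta$. By Lemma 4.1, both $F(q)/F(\mathcal E)$ and $G_{U_{-1}}(\mathcal E)/G_{U_{-1}}(q)$ tend to $L_{-1}(\mathcal E)/L_{-1}(q)$ as $\pi\to0$. As $\delta\to0$, we have $L_{-1}(\mathcal E)\to\nu_t$ and $L_{-1}(q)\to1/\Delta_t(q)$. The ratios therefore approach $\nu_t\Delta_t(q)$.

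To obtain the ratio $1$, let $R_1=\pm1$ with unequal positive probabilities, and let all later returns be independent fair signs. By (4.2), every exit rule then has the same value $J\in(0,1)$. □

Write $p\preceq q$ if $\Delta_t(q)\le\Delta_t(p)$ for all $t<T$. We call this the *odds order*.

**Corollary 4.3.** *For plain rules, $F(q)\le F(p)$ in every market if and only if $p\preceq q$, that is, if and only if $1/\bar p_t-1/\bar q_t$ is nondecreasing in $t$.*

*Remark 4.4.* Since $\Delta_t(p)=h_t/\bar p_{t+1}$, lowering the hazard rates moves a law up in the odds order. Summing (2.3) shows that $p\preceq q$ implies $\bar p_t\le\bar q_t$ for all $t$. Neither implication can be reversed. Take $q=(0,\frac12,\frac12)$.

- For $p=(\frac12,\frac16,\frac13)$ we have $p\preceq q$, although $q$ has the larger hazard rate at date 2.
- For $p=(\frac12,0,\frac12)$, exit under $q$ is stochastically later, but $C(p,q)=\infty$.

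By contrast, if each return is independent of the past, the recursion of [9, 14] gives $F/(1+F)=\sum_tp_t\prod_{s\le t}(1-\theta_s)$ with constants $\theta_s\in[0,1]$. Every stochastically later exit is then at least as good.

A sure delay from $\tau$ to $\min(\tau+1,T)$ shifts the sequence $\Delta_t$ by one date. It is therefore safe in every market exactly when $\Delta_t(p)$ is nondecreasing, a discrete form of the increasing odds rate property of [20].

Zhang and Li [14] use undiscounted wealth. The leading coefficient of their frontier is $(1-\Theta)/\Theta$, where $\Theta=\sup(Ex_\tau)^2/Ex_\tau^2$ over strategies with $x_0=0$. For $r_t=1$ we have $\Theta=1/(1+F)$. The next result bounds the effect of interest uniformly over markets.

**Proposition 4.5.** *Let $p$ be plain and $S_t=r_1\cdots r_t$. Suppose that*

$$\varepsilon=\max_{1\le t<T}\big|E^\circ[S_\tau/S_t\mid\tau>t]-1\big|<1.$$

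*Then $(1-\varepsilon)^2\le\Theta\,(1+F(p))\le(1+\varepsilon)^2$ in every market with $F(p)<\infty$. Here $F(p)$ refers to discounted wealth.*

*Proof.* Let $x_0=0$ and $g_s=u_s'R_s/S_s$, so that $x_t=S_t\sum_{s\le t}g_s$. Put $\mu_s=E^\circ[S_\tau\mid\tau\ge s]$ and $X=\sum_{s\le\tau}\mu_sg_s$. As $u$ varies, $X$ runs through all discounted gains. We have $E^\circ x_\tau=E^\circ X$, and (3.1) and (3.2) give

$$E^\circ[(x_\tau-X)e_t]=\bar p_{t+1}\,(\mu_{t+1}/S_t-1)\,x_t.$$

Since $\Delta_t(p)\bar p_{t+1}^2\le p_t$, Parseval's identity yields $E^\circ(x_\tau-X)^2\le\varepsilon^2E^\circ x_\tau^2$. Hence $(1-\varepsilon)\|x_\tau\|_2\le\|X\|_2\le(1+\varepsilon)\|x_\tau\|_2$. The two means agree, so the result follows by taking suprema. □

## 5. Extension to Expected Utility

The constant (2.4) came from an identity for variances. We now show that it also governs a large class of nonquadratic preferences.

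Let $\mathcal U$ consist of the continuously differentiable, nondecreasing, concave functions $U$ on an interval $(b,\infty)$, $b\ge-\infty$, such that

$$U'(b+)=\infty,\qquad U'\text{ is convex},\qquad 1/U'\text{ is convex}, \tag{5.1}$$

where $1/0=+\infty$. For smooth $U$ with $U'>0>U''$, the convexity conditions say that the risk tolerance $-U'/U''$ has slope in $[-1,1]$. Equivalently, absolute prudence lies between zero and twice absolute risk aversion.

The class contains $\log x$, $-e^{-ax}$ for $a>0$, $x^{1-\gamma}/(1-\gamma)$ for $\gamma>1$, and $-(c-x)_+^k$ for $k\ge2$. In particular, $U_{-1}\in\mathcal U$.

**Lemma 5.1.** *Let $U\in\mathcal U$ and $b<\hat a\le a$. Put $\alpha=U'(a)/U'(\hat a)$, with $\alpha=0$ if $U'(a)=0$. For every $x>b$, the point $\hat x=\hat a+\alpha(x-a)$ satisfies*

$$\hat x>b,\qquad U(\hat x)-U(\hat a)\ge U(x)-U(a).$$

*Proof.* If $U'(a)=0$, then $a$ maximizes $U$ and the claim is clear. Otherwise $0<\alpha\le1$. Extend $\phi=1/U'$ by zero on $(-\infty,b]$. Then $\phi$ is convex and nondecreasing, and $\phi(\hat a)=\alpha\phi(a)$.

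Let $x>a$. The endpoints of $[\hat a,\hat x]$ are at most the corresponding endpoints of $[a,x]$, and its length is $\alpha$ times as large. Comparing chord slopes gives $\phi(\hat x)-\phi(\hat a)\le\alpha(\phi(x)-\phi(a))$. Thus $\phi(\hat x)\le\alpha\phi(x)$.

Let $x<a$. If $\hat x\le x$, the same comparison for $[\hat x,\hat a]$ and $[x,a]$ gives $\phi(\hat x)\ge\alpha\phi(x)$. If $\hat x>x$, this inequality follows from monotonicity. In either case $\phi(\hat x)>0$, so $\hat x>b$.

The derivative of $x\mapsto U(\hat x)-U(x)$ is $\alpha/\phi(\hat x)-1/\phi(x)$. It is nonpositive for $x<a$ and nonnegative for $x>a$, so the minimum is at $x=a$. □

**Lemma 5.2.** *Let $U\in\mathcal U$ and $V(\xi)=\sup_{x>b}\{U(x)-\xi x\}$. If $\eta$ is a value of $U'$ and $d>0$, then*

$$\Gamma(k)=\frac{V(\eta+(1+k)d)+kV(\eta)}{1+k}-V(\eta+d),\qquad k\ge0,$$

*is finite, nondecreasing, and concave, with $\Gamma(0)=0$.*

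*Proof.* The function $1/U'$ is convex, nondecreasing, and nonconstant, so $U'(\infty)=0$. Being convex, $U'$ is then strictly decreasing wherever it is positive. Its inverse $I$ on $(0,\infty)$ is decreasing and convex. The conjugate $V$ is finite and continuous on $[\eta,\infty)$, with $V'=-I$ on $(0,\infty)$. Therefore

$$\Gamma(k)=d\int_0^1\big[I(\eta+sd)-I(\eta+s(1+k)d)\big]\,ds,$$

and the integrand has the stated properties as a function of $k$. □

**Theorem 5.3.** *Let $U\in\mathcal U$ and $x_0>b$. Assume either that all $r_t=1$, or that $b=0$ and all $r_t\ge1$. Let $C(\mathcal E,q)<C<\infty$. For every admissible strategy $u$ under $\mathcal E$, there is an $(\mathcal F_t)$-predictable strategy $w$ whose wealth $y_t$ starts at $x_0$, stays above $b$, and satisfies*

$$\sum_{t=1}^Tq_tU(y_t)-U(x_0)\ \ge\ \frac1C\big(E^\circ U(x_\tau)-U(x_0)\big) \tag{5.2}$$

*on almost every market path.*

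The second investor holds a scaled copy of the first investor's portfolio and a cash reserve. Whenever the copy rises above the level of the reserve, she moves the excess into the reserve and scales the copy down by Lemma 5.1.

*Proof.* Fix a market path. Write

$$\langle Z\rangle_t=C^{-1}E^\circ[Z;\tau\ge t],\qquad D_t=\bar q_t-\langle1\rangle_t.$$

*Step 1: $D_t>0$.* This is clear if $\bar p_t=0$. Otherwise let $s<t$, and define $\Delta_s(p)$ by (2.3). If $\Delta_s(q)>0$, then $\nu_s<\infty$, so $p_s>0$. The Cauchy–Schwarz inequality gives

$$\nu_s\ge\frac{\bar p_s^2}{p_s}-\bar p_s=\frac1{\Delta_s(p)}.$$

Hence $\Delta_s(q)\le C\Delta_s(p)$ for all $s<t$. Summing and using $C>1$ gives $1/\bar q_t<C/\bar p_t$, as required.

*Step 2: construction.* We define reserve levels $z_t>b$, which are $\mathcal F_{t-1}$-measurable. On $\{\tau\ge t\}$ we also define affine maps $A_t(x)=c_t+\beta_tx$ from $(b,\infty)$ into itself, with $\beta_t\in[0,1]$ and $\mathcal F_{t-1}\otimes\mathcal H_{t-1}$-measurable coefficients. They will satisfy

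$$\bar q_ty_{t-1}=\langle A_t(x_{t-1})\rangle_t+D_tz_t. \tag{5.3}$$

Start with $A_1(x)=x$ and $z_1=y_0=x_0$. In period $t$, hold

$$w_t=\langle\beta_tu_t\rangle_t/\bar q_t,$$

and put $a_t=A_t(x_t)$. On the fixed market path, $a_t$ is $\mathcal H_{t-1}$-measurable. By (2.1) and (5.3),

$$\bar q_ty_t=\langle a_t\rangle_t+D_tz_t+(r_t-1)\big(\langle c_t\rangle_t+D_tz_t\big).$$

The last term vanishes if $r_t=1$. If $b=0$ and $r_t\ge1$, it is nonnegative because $c_t\ge0$ and $z_t>0$. Thus

$$\bar q_ty_t\ge\langle a_t\rangle_t+D_tz_t, \tag{5.4}$$

and in particular $y_t>b$.

For $t<T$, let $z_{t+1}$ be the solution $z$ of

$$\langle\min(a_t,z)\rangle_{t+1}+D_{t+1}z=\bar q_{t+1}y_t. \tag{5.5}$$

The left side is continuous, strictly increasing, and unbounded above. At $z=y_t$ it does not exceed the right side. So there is a unique solution, it is $\mathcal F_t$-measurable, and $z_{t+1}\ge y_t$.

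Put $\hat a_t=\min(a_t,z_{t+1})$. Let $\alpha_t$ be the number given by Lemma 5.1 for $\hat a_t$ and $a_t$, and set

$$A_{t+1}(x)=\hat a_t+\alpha_t\big(A_t(x)-a_t\big).$$

By that lemma, $A_{t+1}$ maps $(b,\infty)$ into itself. Since $A_{t+1}(x_t)=\hat a_t$, equation (5.5) is (5.3) at $t+1$.

*Step 3: reduction to one date.* Define

$$\Psi_t=\sum_{s<t}q_sU(y_s)+\langle U(A_t(x_\tau))\rangle_t+D_tU(z_t).$$

Then $\Psi_1=C^{-1}E^\circ U(x_\tau)+(1-C^{-1})U(x_0)$. By (5.4) and Jensen's inequality, $\Psi_T\le\sum_sq_sU(y_s)$. It remains to prove $\Psi_t\le\Psi_{t+1}$ for $t<T$.

Let $\eta=U'(z_{t+1})$. Lemma 5.1 and concavity give

$$U(A_t(x))-U(A_{t+1}(x))\le U(a_t)-U(\hat a_t)\le\eta(a_t-\hat a_t).$$

Consequently,

$$\Psi_t-\Psi_{t+1}\le\langle h_tU(a_t)\rangle_t+\eta\langle a_t-\hat a_t\rangle_{t+1}+D_tU(z_t)-q_tU(y_t)-D_{t+1}U(z_{t+1}). \tag{5.6}$$

*Step 4: the one-date inequality.* Put

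$$\xi=U'(y_t),\qquad d=\frac{q_t}{\bar q_t}(\xi-\eta),\qquad\zeta=\eta+d.$$

We have $d\ge0$ because $z_{t+1}\ge y_t$. If $d>0$, then $q_t>0$, so $\nu_t<\infty$ and $h_t>0$ on $\{\tau\ge t\}$. In that case put $\tilde\xi=\eta+d/h_t$. If $d=0$, put $\tilde\xi=\eta$. In both cases,

$$h_t\tilde\xi+(1-h_t)\eta=\zeta,\qquad q_t\xi+\bar q_{t+1}\eta=\bar q_t\zeta. \tag{5.7}$$

Insert the following relations in (5.6):

$$U(a_t)\le V(\tilde\xi)+\tilde\xi a_t,\qquad U(z_t)\le V(\zeta)+\zeta z_t,$$

$$U(y_t)=V(\xi)+\xi y_t,\qquad U(z_{t+1})=V(\eta)+\eta z_{t+1}.$$

Note that $\langle a_t\rangle_{t+1}=\langle(1-h_t)a_t\rangle_t$. By (5.5) and (5.7), the terms that do not contain $V$ add up to

$$\zeta\big(\langle a_t\rangle_t+D_tz_t-\bar q_ty_t\big),$$

which is nonpositive by (5.4). Since $D_{t+1}=\bar q_{t+1}-\langle1-h_t\rangle_t$, the other terms equal

$$\big\langle h_tV(\tilde\xi)+(1-h_t)V(\eta)-V(\zeta)\big\rangle_t-\big[q_tV(\xi)+\bar q_{t+1}V(\eta)-\bar q_tV(\zeta)\big]. \tag{5.8}$$

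If $d=0$, this is zero. If $d>0$, it equals $\langle\Gamma(k)\rangle_t-\bar q_t\Gamma(k^*)$, where $k=(1-h_t)/h_t$ and $k^*=\bar q_{t+1}/q_t$. By (2.4),

$$\langle k\rangle_t=\frac{\nu_t}{C}\le\frac1{\Delta_t(q)}=\bar q_tk^*.$$

Use Lemma 5.2 and Jensen's inequality, placing the remaining mass $D_t$ at $k=0$. This gives

$$\langle\Gamma(k)\rangle_t\le\bar q_t\,\Gamma\big(\langle k\rangle_t/\bar q_t\big)\le\bar q_t\,\Gamma(k^*).$$

Thus (5.8) is nonpositive, and $\Psi_t\le\Psi_{t+1}$. □

We can now state the main result.

**Theorem 5.4.** *Let $\mathcal E$ be any exit rule and $q$ a plain rule. If $C(\mathcal E,q)<\infty$, then*

$$G_U(\mathcal E)\le C(\mathcal E,q)\,G_U(q) \tag{5.9}$$

*for every market, every $U\in\mathcal U$, and every $x_0>b$. No smaller constant has this property, and no finite constant does if $C(\mathcal E,q)=\infty$. In particular, the following are equivalent for plain rules $p,q$:*

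*(a) $p\preceq q$;*

*(b) $F(q)\le F(p)$ in every market;*

*(c) $G_U(q)\ge G_U(p)$ for every market, every $U\in\mathcal U$, and every $x_0>b$.*

*When $b=0$, inequality (5.9) also holds for undiscounted wealth with any riskless returns $r_t\ge1$.*

*Proof.* By (5.2), the strategy $w$ is admissible. Take expectations, take the supremum over $u$, and let $C\downarrow C(\mathcal E,q)$. Sharpness follows from Theorem 4.2(ii), since $U_{-1}\in\mathcal U$. Each of (a), (b), and (c) is therefore equivalent to $C(p,q)=1$. □

If $q$ is the law of $\tau$ itself, then $C(\mathcal E,q)$ is exactly the largest factor by which private information about exit can improve the frontier or, over $\mathcal U$, the gain from trading. This factor is a maximum over dates, so it does not accumulate with the horizon.

**Corollary 5.5.** *Let $p$ be the law of $\tau$ under $\mathcal E$. Suppose that, for each $t<T$, the conditional odds $h_t/(1-h_t)$ on $\{\tau\ge t\}$ are positive and finite and vary by a factor of at most $\kappa$. Then, in every market and for every $U\in\mathcal U$,*

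$$F(p)\le\frac{(\kappa+1)^2}{4\kappa}F(\mathcal E),\qquad G_U(\mathcal E)\le\frac{(\kappa+1)^2}{4\kappa}G_U(p).$$

*Proof.* Put $O=h_t/(1-h_t)$. Since $h/(1-h)$ is convex,

$$\nu_t\Delta_t(p)=E^\circ[O^{-1}\mid\tau\ge t]\,\frac{p_t}{\bar p_{t+1}}\le E^\circ[O^{-1}\mid\tau\ge t]\;E^\circ[O\mid\tau\ge t].$$

Kantorovich's inequality bounds the product by $(\kappa+1)^2/(4\kappa)$. □

For example, signals that move the conditional odds within a factor of two raise the gain from trading by at most $12.5\%$, for every $T$.

The last theorem shows that neither convexity condition in (5.1) can be dropped, and that the interval $[-1,1]$ cannot be extended at either end.

**Theorem 5.6.** *Let $T=3$ and $0<|\gamma|<1$. For every $c<\infty$, there are plain rules $p\preceq q$ and an arbitrage-free binomial market in which $G_{U_\gamma}(p)>c\,G_{U_\gamma}(q)$.*

*Proof.* For $m\ge1$ and $\ell>0$, define $p$ by $\bar p_2=1/m$ and $\bar p_3=1/(m+\ell)$. Its odds increments are $(m-1,\ell)$. Let $q$ be the law with $m=1$ and the same $\ell$, so that $p\preceq q$. In $M(2,\pi,\delta)$, Lemma 4.1 gives

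$$\lim_{\pi\to0}\frac{G_{U_\gamma}(p)}{G_{U_\gamma}(q)}=\frac1m\cdot\frac{\big((\ell+Km)/(\ell+m)\big)^{1/\gamma}-1}{\big((\ell+K)/(\ell+1)\big)^{1/\gamma}-1}.$$

If $\gamma>0$, let $K\to\infty$ and then $\ell\to\infty$. If $\gamma<0$, let $K\to0$ and then $\ell\to0$. In both cases the limit is $m^{1/|\gamma|-1}$, which is unbounded in $m$. □

## 6. Numerical Example

We return to the three exit laws used in [14], with $T=3$. Take the market of Section 4 with $t=2$, but after the fall $B$ let $R_3$ be $1$ with probability $s$ and $-1$ otherwise. Formula (4.2) with $\gamma=-1$ gives $K=4s(1-s)$, and (4.3) becomes

$$F(p)=\Delta_1(p)+\frac1\pi\Big(\Delta_2(p)+\frac{K}{(1-K)p_3}\Big). \tag{6.1}$$

Market I has $(\pi,s)=(0.5,0.9)$, and Market II has $(\pi,s)=(0.1,0.99)$.

**Table 1:** Odds increments and the variance needed for one unit of expected gain.

| Law | $(p_1,p_2,p_3)$ | $\Delta_1$ | $\Delta_2$ | $F$, Market I | $F$, Market II |
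|---|---|---|---|---|---|
| $P_1$ | $(0.09,0.2,0.71)$ | 0.0989 | 0.3095 | 2.303 | 3.775 |
| $P_2$ | $(0,0.5,0.5)$ | 0 | 1 | 4.250 | 10.825 |
| $P_3$ | $(0.2,0.1,0.7)$ | 0.25 | 0.1786 | 2.214 | 2.625 |

Exit under $P_1$ is stochastically later than under $P_3$. Yet $P_1$ needs about $4\%$ more variance in Market I and $44\%$ more in Market II. By Theorem 4.2, the supremum of the variance ratio over all markets is

$$C(P_3,P_1)=\frac{0.2/(0.91\cdot0.71)}{0.1/(0.8\cdot0.7)}\approx1.733.$$

By Proposition 4.5, the reversal of the leading coefficients persists for undiscounted wealth when the interest rate is small enough. No two of the three laws are comparable in the odds order, so any ranking of them depends on the return model.

## 7. Conclusion

For discounted wealth and exit times independent of the market, we have found the exact worst-case cost of replacing any exit rule by a plain one. Between plain rules, this cost is determined by the increments of the exit odds. The same constant serves mean-variance investors and the whole class $\mathcal U$, and it also measures the value of private information about exit.

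Some questions remain open. The constant is sharp for $\mathcal U$ as a whole, but a particular utility may admit a smaller one. For undiscounted mean-variance wealth we have only the estimate of Proposition 4.5. We have not determined the exact constant when both investors have private information or when exit depends on the market.
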